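\documentclass[a4paper,1p,oneside,onecolumn,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\ind{\mathbb{I}}
\def\ball{\mathcal{W}_R}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\vb{\mathbf{v}}
\def\ub{\mathbf{u}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\W{\mathbf{W}}
\def\G{\mathbf{G}}
\def\K{\mathbf{K}}
\def\I{\mathbf{I}}
\def\Hb{\mathbf{H}}
\def\Hbar{\bar{\mathbf{H}}}
\def\xib{\bm{\xi}}

\begin{document}

\title{A Short Proof of the Convergence of Nesterov's Accelerated Gradient Method for Over-Parameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nesterov's accelerated gradient method~(NAG) is a standard way to speed up the training of neural networks.
For a wide two-layer ReLU network, Liu, Pan and Tao showed that its training error decays like $(1-1/(2\sqrt{\kappa}))^t$, where $\kappa$ is essentially the condition number of the neural tangent kernel.
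Their proof separates the neurons by activation pattern, estimates the resulting remainder terms, and diagonalizes a non-symmetric block matrix.
In this paper, we give a proof that needs none of these steps.
An exact identity writes the residual of the network as a sum of runs of NAG on one fixed quadratic, each started with zero momentum.
A scalar computation bounds every run, and the bounds telescope.
The only outside tools are the Hoeffding and Chernoff bounds.
We obtain the whole theorem with its original hyperparameters, rate and stated width, and remove a factor $\sqrt{\kappa}$ from both of its conclusions.
\end{abstract}
\begin{keyword}
Nesterov's accelerated gradient method \sep ReLU networks \sep Neural tangent kernel \sep Residual polynomials
\end{keyword}
\maketitle

\section{Introduction}
The heavy ball method~(HB)~\cite{polyak} and Nesterov's accelerated gradient method~(NAG)~\cite{nesterov} reuse past gradients.
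On a quadratic with condition number $\kappa$, this lowers the iteration count of gradient descent~(GD) from order $\kappa$ to order $\sqrt{\kappa}$.
The classical theory does not cover ReLU networks, whose loss is neither convex nor smooth.

For wide networks, the neural tangent kernel~(NTK)~\cite{jacot} supplies a link to the quadratic case.
This link was used for GD by Du \textit{et al.}~\cite{du} and for HB by Wang \textit{et al.}~\cite{wang}.
Liu, Pan and Tao~\cite{liu} then established the accelerated rate of NAG.
They stack two consecutive residuals and study a perturbed linear system in dimension $2n$, where $n$ is the number of samples.
Most of their effort goes into two tasks: expanding and bounding the perturbation, and estimating the condition number of an eigenvector matrix of the system.

In this work, we show that both tasks can be avoided by not stacking the residuals.
Our contributions are the following.
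\begin{enumerate}
\item We derive an exact recursion for the residual with a single error term, which is a weighted sum of kernel deviations.
Each error propagates as a new run of NAG with zero initial momentum, so one scalar inequality replaces the block matrix analysis.
\item We compare every kernel directly with the limiting NTK.
One application of Hoeffding's inequality replaces three lemmas used in~\cite{liu}, on the initial kernel, on its drift, and on the number of activation changes.
\item We prove Theorem~1 of~\cite{liu} at the width $\Omega(\lambda^{-2}n^4\kappa^2\log^3(n/\delta))$ given in its statement.
The proof in the arXiv version of~\cite{liu} closes its induction under the stronger requirement $\Omega(\lambda^{-4}n^4\kappa^2\log^3(n/\delta))$.
Our bounds on the residual and on the movement of the weights are also smaller by a factor of order $\sqrt{\kappa}$.
\end{enumerate}

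\section{Related work}
\textbf{First-order methods.}
On a quadratic, a first-order method is described by its residual polynomials; see Paquette \textit{et al.}~\cite{halting} for an account of this classical viewpoint.
O'Donoghue and Cand\`es~\cite[Section~4]{odonoghue} solved the scalar recurrence of NAG as a damped cosine.
Our Lemma~\ref{lem:scalar} is their solution together with a uniform bound on its amplitude.
Recursions with memory, or Volterra equations, were used by Paquette and Paquette~\cite{paquette} for stochastic momentum methods on quadratic models.

\textbf{Convergence theory of over-parameterized neural networks.}
Du \textit{et al.}~\cite{du} controlled the residual and the movement of the weights in one induction, using Gaussian anti-concentration to keep the kernel stable.
Song and Yang~\cite{song} sharpened this with exponential tail bounds.
We keep that induction, and Lemma~\ref{lem:init} merges their kernel estimates.
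From Oymak and Soltanolkotabi~\cite{oymak} we take the idea of averaging the Jacobian along a step, which gives an exact residual recursion for GD.
From Wang \textit{et al.}~\cite{wang} and Liu \textit{et al.}~\cite{liu} we take the idea of absorbing the errors into a slightly slower rate.
The unrolled update~\eqref{eq:unroll} also appears in~\cite{liu}, where it serves to bound the movement of the weights.
Here it is combined with the averaged Jacobian and becomes the dynamics itself.

Later work on NAG addresses other settings.
Liu \textit{et al.}~\cite{liulinear} and Xu \textit{et al.}~\cite{xu} applied the stacked system to linear networks and matrix factorization.
Bu \textit{et al.}~\cite{bu} had earlier studied continuous-time limits for the ReLU network, and these were refined in~\cite{liuode}.
Liao and Kyrillidis~\cite{liao} proved acceleration for deep ReLU networks under partial strong convexity, by a Lyapunov function that follows a moving minimizer.
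Their hyperparameters and rate constant differ from those considered here.
We are not aware of a previous proof of the theorem of~\cite{liu} other than the original one.

\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\ind\{\cdot\}$ is an indicator.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.
A positive definite matrix $\Hb$ has extreme eigenvalues $\lambda_{min}(\Hb)$ and $\lambda_{max}(\Hb)$, and $\kappa(\Hb)=\lambda_{max}(\Hb)/\lambda_{min}(\Hb)$.

\subsection{Problem setting}
\label{sec:setting}
\textbf{The neural network.}
The data are $\x_1,\dots,\x_n\in\R^d$ with $\|\x_i\|\le1$, and labels $\y=(y_1,\dots,y_n)$.
For $\W=(\w^1,\dots,\w^m)$ and $\sigma(z)=\max\{z,0\}$, let
\[
f(\W;\x)=\frac1{\sqrt m}\sum_{r=1}^m a^r\sigma(\langle\w^r,\x\rangle).
\]
The initial weights $\w_0^r\sim\N(0,\I_d)$ and the uniform signs $a^r\in\{-1,1\}$ are independent.
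Only $\W$ is trained, on the loss $\frac12\sum_i(f(\W;\x_i)-y_i)^2$.

\textbf{NAG.}
The residual $\xib_t\in\R^n$ has entries $\xib_t[i]=f(\W_t;\x_i)-y_i$, and the gradient for neuron $r$ is
\begin{equation}
\label{eq:grad}
\g_t^r=\frac{a^r}{\sqrt m}\sum_{j=1}^n\xib_t[j]\,\x_j\,\ind\{\langle\w_t^r,\x_j\rangle\ge0\},
\qquad\text{so}\quad \|\g_t^r\|\le\sqrt{\frac nm}\,\|\xib_t\|.
\end{equation}
As in Algorithm~1 of~\cite{liu}, NAG starts from $\vb_0^r=\w_0^r$ and iterates
\begin{equation}
\label{eq:nag}
\vb_{t+1}^r=\w_t^r-\eta\g_t^r,\qquad
\w_{t+1}^r=\vb_{t+1}^r+\beta(\vb_{t+1}^r-\vb_t^r).
\end{equation}

\textbf{NTK.}
Let $\G[i,j]=\langle\x_i,\x_j\rangle$ be the Gram matrix of the inputs.
The NTK matrix is
\[
\Hbar[i,j]=\G[i,j]\Pr_{\w\sim\N(0,\I_d)}\big(\langle\w,\x_i\rangle\ge0,\ \langle\w,\x_j\rangle\ge0\big),
\]
and is assumed to be positive definite.
Its diagonal entries are $\|\x_i\|^2/2$, so no $\x_i$ is zero and $\lambda_{min}(\Hbar)\le1/2$.
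We also use the kernel between two weight matrices,
\[
\K(\W,\tilde\W)[i,j]=\frac{\G[i,j]}{m}\sum_{r=1}^m\ind\{\langle\w^r,\x_i\rangle\ge0,\ \langle\tilde\w^r,\x_j\rangle\ge0\}.
\]

\section{Main results}
We first explain the idea, and then state three lemmas and the theorem.
Their proofs are in the appendices.

\subsection{Intuition behind our proof}
A step of NAG is a weighted sum of past gradients.
Indeed, \eqref{eq:nag} gives $\vb_{t+1}^r-\vb_t^r=-\eta\sum_{k=0}^t\beta^{t-k}\g_k^r$ by induction, and hence
\begin{equation}
\label{eq:unroll}
\w_{t+1}^r-\w_t^r=-\eta\sum_{k=0}^tc_{t-k}\,\g_k^r,
\qquad c_0=1+\beta,\quad c_j=\beta^{j+1}\ \ (j\ge1).
\end{equation}
For a linear model with kernel $\Hbar$, the residual would therefore equal $p_t(\eta\Hbar)\xib_0$, where the polynomials $p_t$ are defined by
\begin{equation}
\label{eq:poly}
p_0(h)=1,\qquad p_{t+1}(h)=p_t(h)-h\sum_{k=0}^tc_{t-k}\,p_k(h).
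\end{equation}
The network departs from this model by an error at each step.
Since the weights in~\eqref{eq:poly} depend only on $t-k$, each error evolves just as $\xib_0$ does.
We thus need to understand only runs with zero initial momentum.
A bound on the stacked system of~\cite{liu} must also cover arbitrary initial momentum, which is the source of its factor $\sqrt{\kappa}$.

\subsection{Residual dynamics for NAG}
The following identity makes this precise. It holds at every width.

\begin{lemma}
\label{lem:dynamics}
For $0\le k\le t$, define
\[
\Hb_{t,k}=\int_0^1\K\big((1-\tau)\W_t+\tau\W_{t+1},\,\W_k\big)\,d\tau,
\qquad
\e_t=\eta\sum_{k=0}^tc_{t-k}(\Hbar-\Hb_{t,k})\xib_k.
\]
Then, for every $t\ge0$,
\begin{equation}
\label{eq:duhamel}
\xib_{t+1}=p_{t+1}(\eta\Hbar)\,\xib_0+\sum_{k=0}^{t}p_{t-k}(\eta\Hbar)\,\e_k.
\end{equation}
\end{lemma}

The proof is in~\ref{app:dynamics}.

\subsection{Convergence analysis}
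The matrices $p_t(\eta\Hbar)$ are symmetric, so their norms are controlled by a scalar estimate, proved in~\ref{app:scalar}.

\begin{lemma}
\label{lem:scalar}
Let $s>0$, $\beta=\frac{1-s}{1+s}$ and $\frac32s^2\le h\le\frac12$.
Then $|p_t(h)|\le3(1-s)^t$ for all $t\ge0$.
\end{lemma}

The errors $\e_k$ are small as long as the iterates stay in the convex set
\[
\ball=\{\W:\ \|\w^r-\w_0^r\|\le R\text{ for all }r\in[m]\}.
\]
The next lemma, proved in~\ref{app:init}, contains all the probability that we need.

\begin{lemma}
\label{lem:init}
Let $\delta\in(0,1)$ and $B=\|\y\|/\sqrt n+\sqrt{2\log(4n/\delta)}$.
Fix $R>0$ with $mR^2\ge\log(4n/\delta)$.
With probability at least $1-\delta$,
\[
\|\xib_0\|\le B\sqrt n
\qquad\text{and}\qquad
\|\K(\W,\tilde\W)-\Hbar\|\le2R\|\G\|_F\quad\text{for all }\W,\tilde\W\in\ball.
\]
\end{lemma}

A single induction, given in~\ref{app:main}, now yields the main result.
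Its hyperparameters are those of Theorem~1 in~\cite{liu}.

\begin{thm}
\label{thm:main}
In the setting of Section~\ref{sec:setting}, put
\[
\lambda=\tfrac34\lambda_{min}(\Hbar),\qquad
\lambda_{max}=\lambda_{max}(\Hbar)+\tfrac{\lambda}{4},\qquad
\kappa=\tfrac43\kappa(\Hbar)+\tfrac13,
\]
and run NAG with $\eta=\frac1{2\lambda_{max}}$ and $\beta=\frac{3\sqrt\kappa-2}{3\sqrt\kappa+2}$.
Let $\delta$ and $B$ be as in Lemma~\ref{lem:init}, and suppose that
\begin{equation}
\label{eq:width}
m\ge216^2\,\lambda^{-4}n^2\|\G\|_F^2\,B^2.
\end{equation}
Then, with probability at least $1-\delta$, for all $t\ge0$ and $r\in[m]$,
\begin{equation}
\label{eq:main}
\|\xib_t\|\le3\Big(1-\frac1{2\sqrt\kappa}\Big)^t\|\xib_0\|,
\qquad
\|\w_t^r-\w_0^r\|\le\frac{6\sqrt n}{\lambda\sqrt m}\|\xib_0\|.
\end{equation}
\end{thm}

\textbf{Remark 1}. Theorem~\ref{thm:main} contains Theorem~1 of~\cite{liu}.
The labels there are bounded, an assumption that enters through the estimate of $\|\xib_0\|$ quoted from~\cite{song}.
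Thus $B^2=\mathcal O(\log(n/\delta))$.
Since $\G$ is positive semidefinite,
\[
\|\G\|_F\le\operatorname{tr}\G=2\operatorname{tr}\Hbar\le2n\kappa\lambda,
\]
so the width $m=\Omega(\lambda^{-2}n^4\kappa^2\log^3(n/\delta))$ of~\cite{liu} implies~\eqref{eq:width}.
With the convention $\xib_{-1}=\xib_0$, the first bound in~\eqref{eq:main} and $1-\frac1{2\sqrt\kappa}\ge\frac12$ give
\[
\left\|\begin{bmatrix}\xib_t\\ \xib_{t-1}\end{bmatrix}\right\|
\le6\Big(1-\frac1{2\sqrt\kappa}\Big)^t
\left\|\begin{bmatrix}\xib_0\\ \xib_{-1}\end{bmatrix}\right\|.
\]
This is the first conclusion of~\cite{liu}, with $6$ in place of $24\sqrt\kappa$.
The second bound in~\eqref{eq:main} is the other conclusion, with $6$ in place of $48\sqrt{2\kappa}$.

\textbf{Remark 2}. For bounded labels, smaller widths also satisfy~\eqref{eq:width}.
From $\operatorname{tr}\G\le n$ we get $m=\Omega(\lambda^{-4}n^4\log(n/\delta))$, which has the same powers of $n$ and $\lambda$ as the general bound of Song and Yang~\cite{song} for GD.
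Also, for $\ub\in\R^n$, Jensen's inequality gives
\[
\ub^\top\Hbar\ub=\E\Big\|\sum_i\ub[i]\,\x_i\,\ind\{\langle\w,\x_i\rangle\ge0\}\Big\|^2\ge\tfrac14\ub^\top\G\ub.
\]
Hence $\|\G\|_F\le\sqrt n\|\G\|\le4\sqrt n\,\kappa\lambda$, and $m=\Omega(\lambda^{-2}n^3\kappa^2\log(n/\delta))$ suffices.

\textbf{Remark 3}. Liu \textit{et al.} also write NAG as a two-term recursion with $\W_{-1}=\W_0$.
This makes the first step $-\eta\g_0^r$, whereas in~\eqref{eq:nag} it is $-(1+\beta)\eta\g_0^r$.
Theorem~\ref{thm:main} holds for that start too, as we check at the end of~\ref{app:main}.

\section{Conclusion and future work}
The accelerated convergence of NAG on a wide two-layer ReLU network follows from an exact identity, a scalar bound and a concentration estimate.
The optimizer enters only through the weights $c_j$ and the polynomials they define.
The architecture enters only through bounds on the kernel, the gradients and the initial residual.
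It would be interesting to use this separation for deeper networks, and for methods whose momentum parameter changes with time.

\appendix

\section{Proof of Lemma~\ref{lem:dynamics}}
\label{app:dynamics}
\begin{proof}
For all real $u,u'$,
\[
\sigma(u')-\sigma(u)=(u'-u)\int_0^1\ind\{(1-\tau)u+\tau u'\ge0\}\,d\tau.
\]
Apply this to each neuron with $u=\langle\w_t^r,\x_i\rangle$ and $u'=\langle\w_{t+1}^r,\x_i\rangle$, and expand $u'-u$ by~\eqref{eq:unroll} and~\eqref{eq:grad}.
Since $(a^r)^2=1$, we obtain
\[
\xib_{t+1}-\xib_t=-\eta\sum_{k=0}^tc_{t-k}\Hb_{t,k}\xib_k
=-\eta\Hbar\sum_{k=0}^tc_{t-k}\xib_k+\e_t.
\]
The last expression determines the sequence $(\xib_t)$ linearly from the inputs $\xib_0,\e_0,\e_1,\dots$.
By~\eqref{eq:poly}, the input $\xib_0$ alone produces $p_{t+1}(\eta\Hbar)\xib_0$ at time $t+1$.
The input $\e_k$ alone produces zero up to time $k$ and $\e_k$ at time $k+1$.
By~\eqref{eq:poly} with time shifted, it then produces $p_{t-k}(\eta\Hbar)\e_k$ at each time $t+1>k$.
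Adding these contributions gives~\eqref{eq:duhamel}.
\end{proof}

\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}
\begin{proof}
Write $p_t=p_t(h)$.
Subtract $\beta$ times~\eqref{eq:poly} at time $t-1$ from~\eqref{eq:poly} at time $t$.
As $c_1-\beta c_0=-\beta$ and $c_j=\beta c_{j-1}$ for $j\ge2$, this gives
\begin{equation}
\label{eq:three}
p_{t+1}=(1-h)\big((1+\beta)p_t-\beta p_{t-1}\big)\qquad(t\ge1),
\end{equation}
with $p_0=1$ and $p_1=1-\frac{2h}{1+s}$.
The characteristic roots are $z$ and $\bar z$, where
\[
z=\frac{1-h+\mathrm i\,\omega}{1+s},\qquad \omega=\sqrt{(1-h)(h-s^2)}\ge\sqrt{h/6}.
\]
Matching the two initial values yields
\[
p_t=\operatorname{Re}\big[(1+\mathrm i\,b)z^t\big],\qquad b=\frac{h-s}{\omega}.
\]
Now $|z|^2=\beta(1-h)\le\beta(1-s^2)=(1-s)^2$.
Moreover $(h-s)^2\le\max\{h^2,s^2\}\le h$, so $b^2\le6$.
Therefore $|p_t|\le\sqrt7\,(1-s)^t$.
\end{proof}

\section{Proof of Lemma~\ref{lem:init}}
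\label{app:init}
We use Hoeffding's inequality~\cite{hoeffding}: the average of $m$ independent variables with values in $[0,1]$ exceeds its mean by more than $R$ with probability at most $e^{-2mR^2}$, and the same holds for the lower tail.

\begin{proof}
Averaging first over the sign $a^r$, we have for every real $u$
\[
\E\,e^{ua^r\sigma(\langle\w_0^r,\x_i\rangle)}\le\E\cosh\big(u\langle\w_0^r,\x_i\rangle\big)\le e^{u^2/2}.
\]
By independence, $\E\,e^{uf(\W_0;\x_i)}\le e^{u^2/2}$, and Chernoff's bound gives $\Pr(|f(\W_0;\x_i)|>u)\le2e^{-u^2/2}$ for $u>0$.
Taking $u=\sqrt{2\log(4n/\delta)}$ and a union bound over $i$, we get $\|\xib_0\|\le B\sqrt n$ except with probability $\delta/2$.

Next fix $i,j\in[n]$ and let
\[
Z_r=\min\Big\{\frac{\langle\w_0^r,\x_i\rangle}{\|\x_i\|},\frac{\langle\w_0^r,\x_j\rangle}{\|\x_j\|}\Big\},
\qquad q=\Pr(Z_r\ge0),
\]
so that $\Hbar[i,j]=q\,\G[i,j]$.
For all $\W,\tilde\W\in\ball$,
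\[
\ind\{Z_r\ge R\}\le\ind\{\langle\w^r,\x_i\rangle\ge0,\ \langle\tilde\w^r,\x_j\rangle\ge0\}\le\ind\{Z_r\ge-R\}.
\]
The variable $Z_r$ always equals one of two standard Gaussians, so it lies in a given interval of length $R$ with probability at most $2R/\sqrt{2\pi}\le R$.
The two outer indicators thus have means within $R$ of $q$, and they do not depend on $\W,\tilde\W$.
Apply Hoeffding's inequality to them.
Except with probability $2e^{-2mR^2}$, the average over $r$ of the middle indicator is within $2R$ of $q$ for all $\W,\tilde\W\in\ball$, which means that
\[
\big|\K(\W,\tilde\W)[i,j]-\Hbar[i,j]\big|\le2R\,\big|\G[i,j]\big|.
\]
A union bound over $(i,j)$ costs $2n^2e^{-2mR^2}\le\delta/2$.
The claim follows from $\|\cdot\|\le\|\cdot\|_F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Put $s=\frac2{3\sqrt\kappa}$, $\alpha=1-s$ and $\rho=1-\frac{3s}4=1-\frac1{2\sqrt\kappa}$, so that $\beta=\frac{1-s}{1+s}$.
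Since $\lambda_{max}=(\kappa-\frac1{12})\lambda$ lies between $\frac34\kappa\lambda$ and $\kappa\lambda$,
\begin{equation}
\label{eq:param}
\eta\lambda\le\tfrac32s^2\le\eta\lambda_{min}(\Hbar)\le\eta\lambda_{max}(\Hbar)\le\tfrac12.
\end{equation}
Lemma~\ref{lem:scalar} therefore gives $\|p_t(\eta\Hbar)\|\le3\alpha^t$.
Let $R=\lambda/(36\|\G\|_F)$.
Condition~\eqref{eq:width} says that $\sqrt m\,R\ge6nB/\lambda$.
In particular $mR^2\ge B^2\ge\log(4n/\delta)$, and we may work on the event of Lemma~\ref{lem:init}.

We show $\|\xib_t\|\le3\rho^t\|\xib_0\|$ by induction, the case $t=0$ being clear.
Suppose that it holds up to time $t$.
Because
\[
\sum_{j\ge0}c_j\rho^{-j}\le\sum_{j\ge0}c_j\alpha^{-j}=1+\beta\sum_{j\ge0}(1+s)^{-j}=\frac1s,
\]
we have
\begin{equation}
\label{eq:memory}
\sum_{j=0}^kc_{k-j}\|\xib_j\|\le\frac3s\,\rho^k\|\xib_0\|\qquad(k\le t).
\end{equation}
By~\eqref{eq:unroll}, \eqref{eq:grad}, \eqref{eq:memory} and~\eqref{eq:param}, every neuron satisfies
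\begin{equation}
\label{eq:path}
\sum_{k=0}^t\|\w_{k+1}^r-\w_k^r\|
\le\eta\sqrt{\frac nm}\,\frac{3\|\xib_0\|}{s(1-\rho)}
=\frac{4\eta}{s^2}\sqrt{\frac nm}\,\|\xib_0\|
\le\frac{6\sqrt n}{\lambda\sqrt m}\|\xib_0\|\le R.
\end{equation}
So $\W_0,\dots,\W_{t+1}$ and the segments between them lie in $\ball$, and Lemma~\ref{lem:init} gives $\|\Hb_{k,j}-\Hbar\|\le\lambda/18$ for $j\le k\le t$.
Using~\eqref{eq:memory} and~\eqref{eq:param} again,
\[
\|\e_k\|\le\frac{\eta\lambda}{18}\cdot\frac3s\,\rho^k\|\xib_0\|\le\frac s4\,\rho^k\|\xib_0\|=(\rho-\alpha)\rho^k\|\xib_0\|\qquad(k\le t).
\]
Inserting this in~\eqref{eq:duhamel} gives a telescoping sum:
\[
\|\xib_{t+1}\|\le3\Big(\alpha^{t+1}+(\rho-\alpha)\sum_{k=0}^t\alpha^{t-k}\rho^k\Big)\|\xib_0\|=3\rho^{t+1}\|\xib_0\|.
\]
This closes the induction.
Consequently~\eqref{eq:path} holds for every $t$, which proves the second bound in~\eqref{eq:main}.
\end{proof}

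\textbf{The start of Remark 3.}
This start amounts to taking $\vb_0^r=\w_0^r-\eta\g_0^r$ in~\eqref{eq:nag}.
It lowers the weight of the term $k=0$ from $c_t$ to $c_t-\beta^{t+1}\ge0$, both in~\eqref{eq:unroll} and in $\e_t$, so the estimates of the steps and errors remain valid.
The responses to the inputs $\e_k$ vanish at time $0$ and are therefore unchanged.
The response to $\xib_0$ is given by the solution of~\eqref{eq:three} with initial values $1$ and $1-h$.
For this solution, the formula of~\ref{app:scalar} holds with $b=-s(1-h)/\omega$, and again $b^2\le6$.
The proof above thus applies with the same constants.

\begin{thebibliography}{99}
\bibitem{polyak} B.~T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Computational Mathematics and Mathematical Physics 4~(5) (1964) 1--17.

\bibitem{nesterov} Y.~Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Mathematics Doklady 27~(2) (1983) 372--376.

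\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler, Neural tangent kernel: Convergence and generalization in neural networks, NeurIPS, 2018.

\bibitem{du} S.~S. Du, X.~Zhai, B.~P\'oczos, A.~Singh, Gradient descent provably optimizes over-parameterized neural networks, ICLR, 2019.

\bibitem{wang} J.-K. Wang, C.-H. Lin, J.~Abernethy, A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network, ICML, 2021. arXiv:2010.01618.

\bibitem{liu} X.~Liu, Z.~Pan, W.~Tao, Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks, 2021. arXiv:2107.01832.

\bibitem{halting} C.~Paquette, B.~van Merri\"enboer, E.~Paquette, F.~Pedregosa, Halting time is predictable for large models: A universality property and average-case analysis, 2020. arXiv:2006.04299.

\bibitem{odonoghue} B.~O'Donoghue, E.~Cand\`es, Adaptive restart for accelerated gradient schemes, 2012. arXiv:1204.3982.

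\bibitem{paquette} C.~Paquette, E.~Paquette, Dynamics of stochastic momentum methods on large-scale, quadratic models, 2021. arXiv:2106.03696.

\bibitem{song} Z.~Song, X.~Yang, Quadratic suffices for over-parametrization via matrix Chernoff bound, 2019. arXiv:1906.03593.

\bibitem{oymak} S.~Oymak, M.~Soltanolkotabi, Overparameterized nonlinear learning: Gradient descent takes the shortest path?, ICML, 2019. arXiv:1812.10004.

\bibitem{liulinear} X.~Liu, W.~Tao, Z.~Pan, A convergence analysis of Nesterov's accelerated gradient method in training deep linear neural networks, 2022. arXiv:2204.08306.

\bibitem{xu} Z.~Xu, Y.~Wang, T.~Zhao, R.~Ward, M.~Tao, Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks, 2024. arXiv:2410.09640.

\bibitem{bu} Z.~Bu, S.~Xu, K.~Chen, A dynamical view on optimization algorithms of overparameterized neural networks, 2020. arXiv:2010.13165.

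\bibitem{liuode} X.~Liu, W.~Tao, W.~Li, D.~Zhan, J.~Wang, Z.~Pan, Provable acceleration of Nesterov's accelerated gradient method over heavy ball method in training over-parameterized neural networks, IJCAI, 2024. arXiv:2208.03941.

\bibitem{liao} F.~Liao, A.~Kyrillidis, Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks, ALT, 2024. arXiv:2306.08109.

\bibitem{hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13--30.
\end{thebibliography}

\end{document}
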